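# On the Diversity of Models in Floating Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Floating Gossip, the $N$ nodes of a region train a model together by merging their instances when they meet, and an instance is identified by its training set. We ask how many different instances coexist, and we determine the logarithm of this number to first order for well-mixed contacts with churn. Let $g$ be the contact rate of a node, and let observations arrive at total rate $\lambda$, each at one node. For fixed $\lambda$ the number of instances is

$$\exp\Big((\pi+o(1))\sqrt{\lambda\ln N/(3g)}\Big)$$

at every churn rate that lets the model float. It becomes a power of $N$ when $\lambda$ is of order $\ln N$, and the exponent reaches one at $\lambda\approx0.4429\,g\ln N$. Below this threshold, a linear number of merges produces polynomially fewer different results. We then show that this repeated work is needed for speed: with $N^\kappa$ training and merging operations, the best possible incorporation delay is $2-\kappa$ times that of Floating Gossip.

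## I. Introduction

Direct links between mobile devices make it possible to train a model where its data are collected, without a server. In Floating Gossip (FG), introduced by Rizzo, Perez Palma, Ajmone Marsan and Mancuso [1], the nodes of a region train local instances of a model and merge them upon contact. The analysis in [1] identifies the resulting computing load as one of the limits of the scheme.

That analysis assumes that a merge yields the union of two training sets, and that instances with equal training sets are the same. Two merges in different places may therefore compute the same object. How many different instances does the system hold?

For a fixed observation rate, order $\ln N$ observations are in transit at any time. Their subsets leave room for a power of $N$ instances. The true number turns out to be much smaller, and it follows the Hardy–Ramanujan law for partitions into distinct parts.

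Our contributions are as follows.

- We give one formula for the number of instances, valid from constant to polylogarithmic observation rates, and we locate its phase transition (Theorem 1).
- We find the limit law of the number of observations gained in a merge. This gives the redundancy probability that [1] approximates by zero (Theorem 2).
- We determine the optimal tradeoff between the number of computations and the incorporation delay. The lower bound holds even with unlimited storage and knowledge of the future (Theorem 3).

## II. Related Work

FG builds on gossip learning [2]. Its training sets resemble the knowledge sets of open multi-agent systems [3], where churn is also modeled by replacements. Three other lines of work are close to ours.

The first concerns spreading times. It includes the mean field analysis of information age [4], first-passage times on the complete graph [5], and reachability thresholds in random temporal graphs [6]. We borrow Harris's graphical duality [7] and the use of forward and backward branching processes, as in Barbour and Reinert [8]. Such approximations describe typical nodes. Our count depends on instances held by a fraction $N^{-1+o(1)}$ of the nodes, which requires additional arguments.

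The second concerns counting. Distinct values in independent samples are the subject of occupancy theory [9]. The number of partitions of $n$ into distinct parts is $\exp((\pi+o(1))\sqrt{n/3})$ [10], and we use the standard device of tilting a product measure, as in [11]. Our threshold involves the constant $H_0$ that Pettie and Wang [12] obtained for the entropy of the Flajolet–Martin sketch.

The third concerns cost. Message complexity has been studied for rumor spreading [13] and aggregation [14], and limited model merging has been evaluated experimentally [15]. In our tradeoff, messages are free and computations are counted.

We know of no earlier asymptotic count of the training sets that coexist under gossip.

## III. System Model

### A. The scheme

The Replication Zone has $N$ positions, each occupied by a node. Three independent families of Poisson processes drive the system.

- Each pair of positions has a *contact* at rate $g/N$. Both training sets become their union.
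- Each position has a *replacement* at rate $\mu$. Its training set becomes empty.
- *Observations* are born at total rate $\lambda$. Each is recorded at $\Lambda$ independent uniform positions, and is discarded at age $\tau_l$.

We examine the stationary system at time $0$. We write $S_v$ for the training set of node $v$ at that time, and call $v$ *informed* if $S_v\ne\emptyset$.

### B. Some definitions

**Definition 1.** *The diversity $D$ is the number of different sets among $S_1,\dots,S_N$.*

**Definition 2.** *A path runs forward in time, changes position only through contacts, and meets no replacement. The forward cone of $(w,s)$ at time $t\ge s$ is the set of $v$ such that a path joins $(w,s)$ to $(v,t)$. Backward cones are defined symmetrically.*

Let $A_v(t)$ be the backward cone of $(v,0)$ at time $t$. Let $t_j$ be the birth time of observation $j$, and $B_j(t)$ the set of its holders at time $t$. For $-\tau_l\le t_j\le t\le0$,

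$$j\in S_v\iff A_v(t)\cap B_j(t)\ne\emptyset. \tag{1}$$

The cone $A_v(t)$ is independent of the history $\mathcal F_t$ up to time $t$. If $v$ is chosen uniformly, then by symmetry $A_v(t)$ is a uniform subset of its size, even given the sizes of the cone throughout $[t,0]$.

### C. Modeling assumptions

Contacts are well mixed, as in the mean field treatment of [1]. Unlike [1], we take transfers and computations to be instantaneous.

The parameters $g>\mu\ge0$ and $\Lambda$ are fixed. We put

$$\ell=\ln N,\qquad r=g-\mu,\qquad a=\frac rg,\qquad \rho=\frac{\lambda\,[1-(1-a)^\Lambda]}{r}.$$

For $\Lambda=1$ this gives $\rho=\lambda/g$, whatever the churn rate.

For fixed constants $\lambda_0,C>0$, we assume

$$\lambda_0\le\lambda\le\ell^{C},\qquad 3\ell/r\le\tau_l\le\ell^{C}.$$

"Whp" means with probability tending to one as $N\to\infty$. The letter $c$ denotes positive constants that may change from line to line. Whp at most $J=\lceil2\lambda(\tau_l+1)\rceil=\ell^{O(1)}$ observations are born in $[-\tau_l-1,0]$.

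## IV. Diversity Analysis of Floating Gossip

### A. Spreading of observations

The following two lemmas are proved in Appendix A.

**Lemma 1.** *Fix $\epsilon>0$. With probability $1-O(N^{-3})$, every forward or backward cone of duration $u$ within $[-\tau_l,0]$ has at most $N^\epsilon e^{ru}$ elements. If replacements are ignored, the same holds with $g$ in place of $r$.*

**Lemma 2.** *Fix $0<\delta\le0.01$. There is a coupling with i.i.d. variables $W_j\ge0$, independent of the birth times, with $P(W_j>0)=1-(1-a)^\Lambda$ and the following property. Put $y_j(t)=W_je^{r(t-t_j)}$. Whp, whenever $-\tau_l\le t_j\le t\le0$:*

*(a) if $y_j(t)<N^\delta$, then $|B_j(t)|\le2N^\delta$;*

*(b) if $N^\delta\le y_j(t)\le N^{1-\delta}$, then $|B_j(t)|=(1+O(N^{-c}))\,y_j(t)$;*

*(c) if $y_j(t)>N^{1-\delta}$, then $|B_j(t)|\ge N^{1-\delta}/2$;*

*(d) the sets $B_j(t)$ with $y_j(t)\le N^{1/5}$ are pairwise disjoint.*

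Extend the marked process $(t_j,W_j)$ to all real birth times by adding fictitious observations, and define $y_j(t)$ for all $t$. The displacement theorem for Poisson processes gives the following fact.

**(P)** For fixed $t$ and $q>0$, the nonzero numbers $qy_j(t)$ form a Poisson process of intensity $\rho\,dx/x$. Their marks $W_j$ are i.i.d., with the law of $W_1$ given $W_1>0$.

### B. The number of instances

For $0<\beta\le1$, define

$$f_\beta(x)=\ln\big(e^{-\beta x}+(1-e^{-x})^\beta\big),\qquad \Phi(\beta)=\int_0^\infty f_\beta(x)\,\frac{dx}{x}.$$

We have $0\le f_\beta\le\ln2$. The function $\Phi$ is strictly convex and decreasing, with $\Phi(1)=0$ and

$$-\Phi'(1)=H_0=1+\sum_{k\ge1}\frac{\ln(1+1/k)}{k}=2.2577\ldots$$

This is the constant of [12], measured in nats.

**Theorem 1.** *Let*

$$\Psi=\min_{0<\beta\le1}\{\beta\ln N+\rho\,\Phi(\beta)\}. \tag{2}$$

*Then $(\ln D)/\Psi\to1$ in probability.*

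The proof is in Appendices B and C.

**Corollary 1.** *If $\rho=o(\ln N)$, then whp*

$$D=\exp\Big((\pi+o(1))\sqrt{\rho\ln N/3}\Big).$$

*If $\rho/\ln N\to z\in(0,\infty)$, then whp $D=N^{\phi(z)+o(1)}$, where $\phi(z)=\min_{0<\beta\le1}\{\beta+z\Phi(\beta)\}$. The exponent is below one for $z<1/H_0=0.4429\ldots$, and equals one otherwise.*

*Proof.* We have $f_\beta(x)\le\min\{x^\beta,e^{-\beta x}\}$, so the range $x\ge1$ contributes $O(\ln(2/\beta))$ to $\Phi$. On $x<1$, substitute $x=e^{-s/\beta}$. As $\beta\to0$, dominated convergence gives

$$\beta\Phi(\beta)\to\int_0^\infty\ln(1+e^{-s})\,ds=\frac{\pi^2}{12}.$$

If $\rho=o(\ell)$, then $\Psi=O(\sqrt{\rho\ell})=o(\ell)$, so the minimizer tends to zero. Hence $\Psi\sim2\sqrt{\pi^2\rho\ell/12}$. For the second statement, convexity puts the minimum at $\beta=1$ exactly when $zH_0\ge1$. ∎

The appearance of partitions has an informal explanation. Say that an observation held by a fraction $e^{-s}$ of the nodes has depth $s$. A given set of such observations occurs together at some node when its depths sum to less than $\ln N$. By (P), depths have mean spacing $1/\rho$, so these sets resemble partitions of $\rho\ln N$ into distinct parts. Churn kills some observations and slows the others. For $\Lambda=1$, the two effects cancel in the spacing.

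### C. Redundant and repeated merges

Let $Y$ be the probability that $S_v\subseteq S_u$, given that two distinct nodes $u,v$ are both informed. In [1], the corresponding probability is neglected when training sets are large. In our model it does not vanish, even though their sizes diverge.

**Theorem 2.** *Let $\lambda$ be fixed. Two distinct nodes are both informed with probability $a^2+o(1)$. Given this event, $(|S_v\setminus S_u|,|S_u\setminus S_v|)$ converges in law to a pair of Poisson variables with means $-\rho\ln U$ and $-\rho\ln(1-U)$. Here $U$ is uniform on $(0,1)$, and the two variables are independent given $U$. In particular, the number of observations gained is asymptotically geometric with mean $\rho$, and*

$$Y\to\frac1{1+\rho}.$$

The proof is in Appendix D. A contact between nested training sets needs only a copy, while a contact between incomparable sets needs a computation.

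**Corollary 2.** *The mean number of contacts between incomparable sets during $[-1,0]$ is $\Theta(N)$. The number $D^+$ of different training sets held at any time in that interval satisfies $(\ln D^+)/\Psi\to1$ in probability.*

*Proof.* For the first claim, apply Theorem 2 to a thinned stream of observations of rate $\lambda_0$. Sets whose restrictions are incomparable are themselves incomparable.

Clearly $D^+\ge D$. For the upper bound, suspend expiry during $[-1,0]$. The true sets arise by deleting the oldest observations, which multiplies the count by at most $J+1$. In the modified system, the diversity $D'$ at time $0$ obeys Theorem 1 with lifetime $\tau_l+1$.

Consider the first $K=\lceil e^{(1+\epsilon)\Psi}\rceil$ sets to appear. Given the past, each stays untouched at its node until time $0$ with probability at least $c$. The probability that $K$ sets appear is therefore at most $E\min(K,D')/(cK)=o(1)$. ∎

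## V. Computing Budget of a FG System

Corollary 2 suggests computing each instance a few times and distributing copies. We now determine what this costs in delay.

**Definition 3.** *A general protocol may store any number of instances at a node and copy them freely during contacts. An operation creates an instance from the instances stored at a node and that node's own observations. Replacements erase everything stored. The protocol has budget $N^\kappa$ if whp it performs at most $N^\kappa$ operations during $[-\tau_l,0]$.*

**Theorem 3.** *Fix $0<\epsilon<\kappa\le1$.*

*(i) Consider any protocol with budget $N^\kappa$, even one that knows the future. Whp only $o(N)$ nodes hold an instance containing more than $\lceil8/\epsilon\rceil$ observations younger than $(2-\kappa-\epsilon)\ell/r$.*

*(ii) There is a distributed protocol with budget $N^\kappa$, storing $\ell^{O(1)}$ instances per node, with the following property. Whp all but $o(N)$ nodes $v$ hold one instance containing every observation of $S_v$ older than $(2-\kappa+\epsilon)\ell/r$.*

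*Proof of (i).* Put $t^*=-\max\{0,1-\kappa-\epsilon/2\}\,\ell/r$. Copies of an instance stay within the forward cone of its creation point. By Lemma 1, the instances created in $(t^*,0]$ together reach at most

$$N^\kappa\cdot N^{\epsilon/4}\cdot N^{1-\kappa-\epsilon/2}=o(N)$$

nodes.

Every other instance was held by some node at time $t^*$. Each of its observations was therefore recorded in the backward cone of that node. At time $t^*$, the observations in the statement had age at most $(1-\epsilon/2)\ell/r$.

Condition on the birth times, and on contacts and replacements satisfying Lemma 1. These observations fall in a given cone independently, each with probability at most $\Lambda N^{-\epsilon/4}$. The probability that some cone contains $K=\lceil8/\epsilon\rceil$ of them is at most $N(J\Lambda N^{-\epsilon/4})^K=o(1)$. ∎

Part (ii) is proved in Appendix E.

FG itself has delay $(1+o(1))\ell/r$. Every polynomial saving in computation thus increases the delay by a constant factor. On the other hand, a factor below two suffices for any polynomial budget.

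## VI. Numerical Evaluation

The table evaluates the limits of Theorem 2 for two informed nodes. The probability of equal sets is $\int_0^1u^\rho(1-u)^\rho\,du$.

| $\rho$ | $Y$ | Equal sets | Incomparable sets |
|---|---|---|---|
| 0.5 | 0.667 | 0.393 | 0.059 |
| 1 | 0.500 | 0.167 | 0.167 |
| 2 | 0.333 | 0.033 | 0.367 |
| 9 | 0.100 | $1.1\cdot10^{-6}$ | 0.800 |

For $\Lambda=1$, reaching $Y\le0.1$ requires the zone to produce at least nine observations per mean intercontact time of a node.

These values come from the formulas, and we report no simulations. Theorem 1 gives only the leading term of $\ln D$, so it should not be read as a numerical prediction for small zones.

## VII. Conclusions

At a fixed observation rate, Floating Gossip holds only $\exp(\Theta(\sqrt{\ln N}))$ different instances. The count becomes $N^{1-o(1)}$ at the threshold $\rho=(\ln N)/H_0$. Below the threshold the same instances are computed many times over, and removing that repetition can double the incorporation delay.

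Two questions remain open. One is the effect of merging queues and spatial constraints on diversity. The other is whether the tradeoff of Theorem 3 can be attained with a single instance per node.

## Appendix

### A. Proofs of Lemmas 1 and 2

Let $Z(u)$ be a linear birth–death process with rates $g$ and $\mu$ per individual, started from one ancestor. By Kendall's formulas [16]:

- its mean is $e^{ru}$;
- it is nonzero with probability $r/(g-\mu e^{-ru})$;
- given that it is nonzero, it is geometric on $\{1,2,\dots\}$.

Hence the martingale $e^{-ru}Z(u)$ is bounded in every $L^p$, and its supremum has all moments by Doob's inequality. Its limit is zero on extinction, which has probability $1-a$. Otherwise the limit is exponential with mean $1/a$.

*Proof of Lemma 1.* A forward cone of size $k$ grows at rate $gk(1-k/N)$ and shrinks at rate $\mu k$, so it is dominated by the linear process. The cone of $(w,s)$ has at most one element until the next contact of $w$. Afterwards it lies in the cone issued from the two ends of that contact.

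The mean number of contacts is $O(N\tau_l)$. Apply Markov's inequality with a sufficiently high moment to the cone issued from each contact, and sum. Time reversal handles backward cones. Setting $\mu=0$ gives the last claim. ∎

*Proof of Lemma 2.* Condition on at most $J$ birth times. Start independent linear processes $Z_j$ with $\Lambda$ ancestors at the times $t_j$, and let $W_j$ be their martingale limits. Call $j$ *young* until $Z_j$ first reaches $m=\lceil N^{1/4}\rceil$.

Suppose the young sets $B_j$ are disjoint, with union $R$. Each loses members at rate $\mu|B_j|$ and gains members outside $R$ at rate $g|B_j|(1-|R|/N)$. Contacts inside $R$ have rate $O(|R|^2/N)$. The recording positions of a new observation coincide or meet $R$ with probability $O((|R|+1)/N)$.

Matching transitions therefore keeps all young sets disjoint, with $|B_j|=Z_j$, except with probability

$$O\big((\tau_l+J)(Jm)^2/N\big)=o(1).$$

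Next let $X=|B_j|$, restarted at a stopping time with value $k$. Stop it when it exceeds $2N^{1-\delta}$ or after time $\tau_l$. Then

$$M_u=X_u\exp\Big(-\int_0^u(r-gX_s/N)\,ds\Big)$$

is a martingale, and $M_u=(1+O(\tau_lN^{-\delta}))e^{-ru}X_u$. Its predictable quadratic variation grows at rate at most $2(g+\mu)e^{-ru}M_u$, so its variance is $O(k)$. For $k\ge N^{\delta/2}$, Doob's inequality gives

$$P\Big(\sup_u|M_u/k-1|>N^{-\delta/8}\Big)=O(N^{-\delta/4}).$$

The same estimate holds for the linear process, with no correction term and no stopping.

Apply it to $Z_j$ when it reaches $\lceil N^{\delta/2}\rceil$, and to $|B_j|$ when it reaches $m$. Take a union bound over $j$. If $Z_j$ never reaches the first level, then $W_j=0$ and $j$ stays young. Otherwise $|B_j|=(1+O(N^{-c}))y_j$ from that moment until $|B_j|$ exceeds $2N^{1-\delta}$. This proves (a), (b), (d), and (c) up to the latter time.

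Between the levels $N^{1-\delta}/2$ and $2N^{1-\delta}$, the jump chain has upward bias bounded away from zero. Each excursion into this interval from above crosses it with probability at most $\exp(-cN^{1-\delta})$. Whp there are at most $N^2$ jumps in all, so no such crossing occurs. This completes (c). ∎

### B. Proof of Theorem 1: upper bound

In this appendix and the next, $\beta$ is the minimizer in (2). Put $\rho^*=\min\{\rho,\ell/H_0\}$. Convexity gives

$$\Psi=\beta\ell+\rho^*\Phi(\beta),\qquad \ell=-\rho^*\Phi'(\beta). \tag{3}$$

Write $\bar x=-\ln(1-e^{-x})$. Then

$$-\Phi'(\beta)=\int_0^\infty\big(xe^{-\beta x}+\bar xe^{-\beta\bar x}\big)e^{-f_\beta(x)}\,\frac{dx}x.$$

We have $\bar x=\ln(1/x)+O(1)$ on $(0,1]$, and $\bar x\le2e^{-x}$ on $[1,\infty)$. Hence, uniformly in $0<\beta\le1$,

$$\int_0^\infty\big(x^ke^{-\beta x}+\bar x^ke^{-\beta\bar x}\big)\frac{dx}x=\Theta(\beta^{-k-1}),\qquad k=1,2. \tag{4}$$

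It follows that

$$\rho^*=\Theta(\beta^2\ell),\qquad\beta\ge c\ell^{-1/2},\qquad\Psi\ge c\ell^{1/2}. \tag{5}$$

Fix $\epsilon>0$. We follow each backward cone until it is so large that the relevant observations have disjoint sets of holders.

*Step 1: stopping the cones.* Let $T_v$ be the latest integer time in $[-\tau_l,0]$ at which $|A_v|\ge N^{0.9}$. By Lemma 1, whp all cones of duration at most one have size at most $N^{0.01}$. Hence $|A_v|\le N^{0.91}$ throughout $[T_v,0]$, or throughout $[-\tau_l,0]$ if $T_v$ does not exist.

Condition on contacts, replacements and birth times. The observations born in this interval are recorded in the cone independently, each with probability at most $\Lambda N^{-0.09}$. Since $N(J\Lambda N^{-0.09})^{12}=o(1)$, whp no node holds more than $11$ of them. In particular, nodes without a stopping time contribute only $\ell^{O(1)}$ different sets.

*Step 2: the state at the stopping time.* At an integer time $t$, call an observation born in $[-\tau_l,t]$:

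- *small* if $|B_j(t)|\le N^{0.05}$;
- *large* if $|B_j(t)|>N^{0.15}$;
- *medium* otherwise.

Let $\mathcal Q$ consist of the numbers $N^{-0.1}(1+1/J)^i\le1$ with integer $i\ge0$. It has $\ell^{O(1)}$ elements.

Call $t$ *good* if there are at most $J$ such observations, the small and medium sets are pairwise disjoint, and

$$\sum_{j\text{ medium}}f_\beta(q|B_j(t)|)\le\rho\Phi(\beta)+\epsilon\Psi\qquad\text{for all }q\in\mathcal Q. \tag{6}$$

Goodness is $\mathcal F_t$-measurable.

We claim that whp all integer times in $[-\tau_l,0]$ are good. Disjointness follows from Lemma 2 with $\delta=0.01$. Differentiation gives $|xf_\beta'(x)|\le1$. By the same lemma, the left side of (6) is then at most

$$o(1)+\sum_{j:W_j>0}f_\beta(qy_j(t)),$$

where the sum includes fictitious observations. By (P), this is a Poisson sum with terms in $[0,1]$ and mean $\rho\Phi(\beta)\le\Psi$. By the Chernoff bound, it exceeds its mean by $\epsilon\Psi/2$ with probability at most $e^{-c\Psi}$. In view of (5), a union bound over $t$ and $q$ proves the claim.

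*Step 3: counting.* Condition on $\mathcal F_t$ for a good $t$. Choose $v$ uniformly, and condition on $T_v=t$ and $|A_v(t)|=n\in[N^{0.9},N^{0.91}]$. The cone is then a uniform $n$-subset.

It misses a given large set with probability at most $\exp(-N^{0.05})$.

The union of the small and medium sets has size $h\le JN^{0.15}$. The cone meets this union in a prescribed $b$-subset with probability

$$\frac{(n)_b\,(N-n)_{h-b}}{(N)_h}\le(1+o(1))\Big(\frac nN\Big)^b\Big(1-\frac nN\Big)^{h-b}, \tag{7}$$

where $(n)_b$ is the falling factorial. So it hits $26$ or more small sets with probability $O((JN^{-0.04})^{26})=N^{-1.04+o(1)}$.

Sum these bounds over nodes and times. Whp every stopped node holds all the large observations of its stopping time, and at most $25$ small ones.

For the medium observations, round $-\ln(1-n/N)$ down to $q\in\mathcal Q$. For a set $S$ of medium observations, put

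$$p_q(S)=\prod_{j\in S}\big(1-e^{-q|B_j(t)|}\big)\prod_{j\notin S}e^{-q|B_j(t)|},$$

with both products over medium $j$. Undoing the rounding increases each factor by a ratio of at most $1+1/J$. By (7), the cone hits exactly the medium sets in $S$ with probability at most $3p_q(S)$.

The expected number of different sets $S$ among nodes with a given pair $(t,q)$ is therefore at most

$$\sum_S\min\{1,3Np_q(S)\}\le(3N)^\beta\sum_Sp_q(S)^\beta\le3e^{(1+\epsilon)\Psi}.$$

The last step uses (6), because $\ln\sum_Sp_q(S)^\beta$ is its left side.

By (1), a training set is determined by $t$, by $S$, and by at most $36$ further observations. There are $\ell^{O(1)}$ choices for $t$, $q$ and those observations. Markov's inequality and (5) give $\ln D\le(1+2\epsilon)\Psi$ whp. ∎

### C. Proof of Theorem 1: lower bound

Here we use short cones, so that different nodes are nearly independent. Fix $0<\epsilon\le0.1$, and put

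$$\gamma=\epsilon/10,\qquad\sigma=a\gamma,\qquad T=\gamma\ell/g,\qquad n_0=e^{rT}=N^\sigma.$$

Apply Lemma 2 with $\delta=\sigma/2$. Write $B_j=B_j(-T)$ and $x_j=n_0y_j(-T)/N$. The *front* consists of the observations with $e^{-\ell^{2/3}}\le x_j\le\ell$.

*Step 1: the front.* By (P), whp the front has $\ell^{O(1)}$ members, all with $|\ln W_j|\le\sqrt\ell$. Their birth times are then $-(1+o(1))\ell/r$, so they are real observations born before $-T$. We claim that whp, for distinct members $i,j$,

$$|B_j|=(1+O(N^{-c}))\,x_jN/n_0,\qquad|B_i\cap B_j|\le N^{1-1.5\sigma}. \tag{8}$$

The first relation is Lemma 2(b).

For the second, condition on the birth times, and on contacts and replacements satisfying Lemma 1. Take two observations whose ages at time $-T$ are at most $(1-0.9\sigma)\ell/r$. A given node holds them independently, each with probability at most $\Lambda N^{-0.85\sigma}$. Their expected overlap is $O(N^{1-1.7\sigma})$. Markov's inequality and a union bound give (8).

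*Step 2: many subsets of adequate probability.* Keep each member of the front independently with probability $(1-\epsilon)\rho^*/\rho$, and call the result $\mathcal W$. For $S\subseteq\mathcal W$, define

$$p(S)=\prod_{j\in S}(1-e^{-x_j})\prod_{j\in\mathcal W\setminus S}e^{-x_j}.$$

Put also

$$F=\sum_{j\in\mathcal W}f_\beta(x_j),\qquad Q(S)=p(S)^\beta e^{-F}.$$

Then $Q$ is a product probability measure. Draw $S$ from $Q$.

Under the joint law of the points and $S$, both $F$ and $-\ln p(S)$ are sums over a marked Poisson process. Since $\beta\ge c\ell^{-1/2}$, restricting to the front changes their means by $o(1)$. By (3)–(5),

$$E[-\ln p(S)]=(1-\epsilon)\ell+o(1),$$

$$\operatorname{Var}(\ln p(S))=O(\rho^*\beta^{-3})=O(\ell^{3/2}).$$

Likewise $EF=(1-\epsilon)\rho^*\Phi(\beta)+o(1)$ and $\operatorname{Var}F\le\Psi$.

Let $\mathcal S$ be the family of subsets with

$$|-\ln p(S)-(1-\epsilon)\ell|\le\epsilon\ell/4.$$

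By Chebyshev's inequality, whp $Q(\mathcal S)\ge1/2$ and $F=(1-\epsilon)\rho^*\Phi(\beta)+o(\Psi)$. Every $S\in\mathcal S$ then has $Q(S)\le e^{-(1-5\epsilon/4-o(1))\Psi}$. Therefore, whp,

$$|\mathcal S|\ge e^{(1-2\epsilon)\Psi},\qquad p(S)\ge N^{-1+3\epsilon/4}\quad\text{for all }S\in\mathcal S. \tag{9}$$

*Step 3: one cone.* Put $\eta=1/(J\ell^2)$, and let $n_0\le n\le(1+\eta)n_0$. Give the positions independent exponential labels of mean $N/n_0$. The $n$ smallest labels form a uniform $n$-subset $A$.

Let $R^\pm$ be the set of positions with labels at most $1\pm2\eta$. By the Chernoff bound, $R^-\subseteq A\subseteq R^+$ except with probability $O(e^{-c\eta^2n_0})=o(1/N)$.

Let $B_j^\circ$ be the part of $B_j$ outside all other sets of the front. By (8), $|B_j^\circ|=(1+O(N^{-c}))x_jN/n_0$.

Suppose that $R^+$ misses every $B_j$ with $j\in\mathcal W\setminus S$, and that $R^-$ hits every $B_j^\circ$ with $j\in S$. When $R^-\subseteq A\subseteq R^+$, the sets of $\mathcal W$ hit by $A$ are then exactly those in $S$. The avoidance condition and the individual hitting conditions involve disjoint sets of labels. Their joint probability is at least

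$$\prod_{j\in S}\big(1-e^{-(1-3\eta)x_j}\big)\prod_{j\in\mathcal W\setminus S}e^{-(1+3\eta)x_j}\ge(1-3\eta)^Je^{-3\eta J\ell}p(S).$$

The right side is $(1-o(1))p(S)$.

Whp the configuration at time $-T$ thus has the following property. There are a family $\mathcal W$ of observations and at least $e^{(1-2\epsilon)\Psi}$ subsets $S\subseteq\mathcal W$ such that, for every $n$ in our range, a uniform $n$-subset realizes each $S$ with probability at least $\frac12N^{-1+3\epsilon/4}$.

The existence of such families is $\mathcal F_{-T}$-measurable. We now condition only on $\mathcal F_{-T}$, and fix such families.

While its size is below $N^{2\gamma}$, a cone can be coupled with $Z$ with error $O(TN^{4\gamma-1})$. By Lemma 1 and the geometric law of $Z(T)$, the size $|A_v(-T)|$ lies in $[n_0,(1+\eta)n_0]$ with probability at least $c\eta$. Hence the number $X_S$ of nodes with $S_v\cap\mathcal W=S$ satisfies

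$$EX_S\ge N^{\epsilon/2}. \tag{10}$$

*Step 4: many cones.* Let $\mathcal A$ be any fixed family of sets of positions. Let $I_v$ indicate that $A_v(-T)\in\mathcal A$, and put $X=\sum_vI_v$. We claim that, uniformly in $\mathcal A$,

$$EX^2\le(1+o(1))(EX)^2+N^{4\gamma}EX+o(1). \tag{11}$$

Let $V_v$ be the backward cone of $(v,0)$ at time $-T$ when replacements are ignored. By Lemma 1, with probability $1-O(N^{-3})$, every $V_v$ has at most $N^{2\gamma}$ elements and every position belongs to at most $N^{2\gamma}$ of these sets. The exceptional event contributes $o(1)$ to $EX^2$. Outside it, pairs with $V_u\cap V_v\ne\emptyset$ contribute at most $N^{4\gamma}EX$.

For the remaining pairs, note that the event $\{V_u=V,\ I_u=1\}$ consists of two conditions. The first involves only contacts and replacements inside $V$. Given those, the second forbids contacts between the growing cone and the complement of $V$.

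Take disjoint $V,V'$ of size at most $N^{2\gamma}$. Their internal processes are independent. Their sets of forbidden contacts overlap in Poisson mass at most $gT|V||V'|/N=o(1)$. The two events therefore have joint probability at most $1+o(1)$ times the product of their probabilities. Summing over $u,v,V,V'$ proves (11).

By (10) and (11), $P(X_S=0)=o(1)$ uniformly in $S$. Whp at least half of the chosen subsets occur. Nodes with different restrictions to $\mathcal W$ have different training sets, so $D\ge\frac12e^{(1-2\epsilon)\Psi}$. Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

### D. Proof of Theorem 2

Use the notation of Appendix C with $\epsilon=0.1$, without thinning. By symmetry, we may choose $u$ and $v$ uniformly.

As in Lemma 2, whp their cones stay disjoint back to time $-T$ and agree in size with independent copies of $Z$. Write the final sizes as $\xi_Nn_0$ and $\xi_N'n_0$. Both are nonzero with probability $a^2+o(1)$. Given this, $(\xi_N,\xi_N')$ converges to a pair $(\xi,\xi')$ of i.i.d. exponential variables.

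By Lemmas 1 and 2 and a union bound, whp neither node holds an observation born after $-T$, or one with $x_j<e^{-\ell^{2/3}}$.

An observation born in $[-\tau_l,-T]$ with $x_j>\ell$ has $n_0|B_j|/N\ge\ell/2$. Whp each of the two cones, if nonempty, hits all such sets. At least one such observation exists whp, because $\tau_l\ge3\ell/r$. Thus, up to an event of probability $o(1)$, each of the two nodes is informed exactly when its cone is nonempty.

It remains to treat the front. Its sets cover a fraction $\ell^{O(1)}/n_0$ of the positions. By (8), whp both cones miss their overlaps. Replace the cones by independent samples with replacement, and then the sample sizes by Poisson variables with the same means. For bounded $\xi_N,\xi_N'$, this changes the law of the hits in total variation by

$$O\big(n_0^2/N+\ell^{O(1)}/n_0\big)=o(1).$$

The quantities $n_0|B_j|/N$ are independent of the cones. They equal the points of (P) up to factors $1+O(N^{-c})$. So, up to total variation $o(1)$, we may take a Poisson process of intensity $\rho\,dx/x$ on the front, independent of the cone sizes. Its point $x$ belongs to $S_u$ and to $S_v$ independently, with probabilities $1-e^{-\xi_Nx}$ and $1-e^{-\xi_N'x}$.

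By the marking theorem, the two differences have conditionally independent Poisson sizes. The mean of $|S_v\setminus S_u|$ converges in law to

$$\rho\int_0^\infty e^{-\xi x}(1-e^{-\xi'x})\,\frac{dx}x=\rho\ln\frac{\xi+\xi'}{\xi},$$

and the other mean is symmetric. The ratio $U=\xi/(\xi+\xi')$ is uniform. Finally,

$$E\Big[\frac{U^\rho(-\rho\ln U)^k}{k!}\Big]=\frac{\rho^k}{(1+\rho)^{k+1}},$$

which is the stated geometric law. ∎

### E. Proof of Theorem 3(ii)

The protocol has three rules.

1. A node that records an observation trains an instance on it alone. These instances are copied at every contact until they expire.
2. At each integer time, every node becomes a *hub* with probability $N^{\kappa-1-\epsilon/8}$. A hub merges its single-observation instances of age at least $(1+\epsilon/4)\ell/r$.
3. For each integer time in the last $\tau_l$ time units, a node keeps and forwards the largest hub instance it has seen from that time. Size is the number of observations at creation.

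Whp the storage is $\ell^{O(1)}$ instances per node, and the number of operations is at most $N^{\kappa-\epsilon/8+o(1)}$.

Put $t=-\lceil(1-\kappa+\epsilon/2)\ell/r\rceil$. Let $\mathcal O$ be the set of observations that are held somewhere at time $t$ and are old enough for rule 2. Call a node *complete* if it holds all of $\mathcal O$ at time $t$. We first show that whp at least $(a-o(1))N$ nodes are complete.

Use the setting of Appendix D with the time origin moved to $t$. An observation with $W_j=0$ stays young in the coupling of Lemma 2. By Kendall's formula, a linear process is alive at age $\ell/r$ and dies later with probability $O(1/N)$. Also $P(0<W_j<N^{-\epsilon/8})=O(N^{-\epsilon/8})$. Whp every $j\in\mathcal O$ therefore has $x_j\ge N^{\epsilon/8}>\ell$.

By Appendix D and Markov's inequality, all but $o(N)$ of the nodes whose cones are nonempty at time $t-T$ are complete. By (11), there are $(a+o(1))N$ nodes with such cones. This proves the claim.

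Now choose $v$ uniformly at time $0$. Apply Lemma 2 in reversed time, with one ancestor and small $\delta$. Whp $A_v(t)$ is either empty or has size $N^{1-\kappa+\epsilon/2+o(1)}$. If it is empty, $S_v$ contains nothing born before $t$, and the default instance suffices.

Otherwise the cone is a uniform set of that size, independent of the state at time $t$. Whp a positive fraction of its members are complete. It then contains $N^{3\epsilon/8+o(1)}$ complete hubs in conditional expectation, and at least one whp.

Every hub instance from time $t$ is a subset of $\mathcal O$, so rule 3 delivers $\mathcal O$ itself to $v$. Every observation of $S_v$ older than $(2-\kappa+\epsilon)\ell/r$ belongs to $\mathcal O$. A uniform node thus fails with probability $o(1)$, and Markov's inequality completes the proof. ∎
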